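# The worst-case size of a decision table for a decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision table is a decision tree that asks its questions in one fixed order. Zantema and Bodlaender gave decision trees of size $n$, over binary attributes, for which every equivalent table has size $\Omega(2^{n/8})$. We ask whether any tree is substantially worse than their example.

Our main result is that none is: every decision tree of size $n$ over binary attributes has an equivalent decision table of size at most $2^{n/8+o(n)}$. The same bound holds for any function of the outcomes of $o(n)$ such trees of total size $n$. The exponent can be attained only if almost all nodes carry an attribute that occurs exactly twice. For a single tree and fixed $\varepsilon>0$, an order giving size $O(2^{(1/8+\varepsilon)n})$ can be found in randomized polynomial time.

## 1 Introduction

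A small example shows what it costs to ask questions in a fixed order. At weekends a club admits members if they have booked, and other visitors if there are free seats. On weekdays it admits visitors who have booked if they are members, and those who have not booked if there are free seats. Write $p(T,U)$ for "ask $p$, continue with $T$ on yes and with $U$ on no". Then the rule is the decision tree

$$\mathit{weekend}\bigl(\,\mathit{member}(\mathit{booked}(1,0),\mathit{seats}(1,0)),\ \mathit{booked}(\mathit{member}(1,0),\mathit{seats}(1,0))\,\bigr).$$

Its two halves ask about membership and booking in opposite orders. A decision table has one row for each question, so it has to choose:

| weekend? | yes | yes | yes | yes | no | no | no | no | no | no |
|---|---|---|---|---|---|---|---|---|---|---|
| member? | yes | yes | no | no | yes | yes | yes | no | no | no |
| booked? | yes | no | – | – | yes | no | no | yes | no | no |
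| free seats? | – | – | yes | no | – | yes | no | – | yes | no |
| **admit?** | yes | no | yes | no | yes | yes | no | no | yes | no |

On weekdays this table asks about membership before it knows whether the answer matters. The work that follows is duplicated, and eight leaves have become ten columns.

Zantema and Bodlaender [9] showed that such duplications can multiply. Measure size by the number of internal nodes, and let $f(n)$ be the least number such that every decision tree of size at most $n$ has an equivalent table of size at most $f(n)$. Their example, two lists that disagree about the order within pairs of questions, gives $f(n)=\Omega(2^{n/8})$. In the other direction, a table can first ask the at most $n/2$ questions that occur more than once, and then follow the tree. This gives $f(n)\le (n+1)2^{n/2}$. We know of no earlier improvement of either exponent.

Related work concerns other aspects of these representations. Finding a smallest table equivalent to a given one is NP-hard [9]. Tables are studied as ordered decision trees in work on explaining classifiers [7], and sharing their subtables gives ordered binary decision diagrams [8]. The cost of replacing an ensemble of trees by a single tree, without an order, is studied in [3].

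The example of [9] was designed only to show exponential growth, and a general tree can have many branches with much more complicated disagreements. Nevertheless, we prove that the example has the largest possible exponent:

$$\log_2 f(n)=\frac n8+O(n^{6/7}).$$

The upper bound charges each attribute according to its number of occurrences. An attribute that occurs twice contributes $1/4$ to the exponent, and every other attribute contributes strictly less than $1/8$ per occurrence. The bound extends to any function of $k\le n$ trees of total size $n$, such as their majority vote, with error term $O(k^{1/7}n^{6/7})$.

The idea is as follows. After a few initial questions, what remains of a tree is one long path with small subtrees beside it. Questions on the path cost almost nothing. A question beside the path can double the table if it is asked too early. We give each attribute a random clock whose rate is the probability that the attribute is still on the path, and order the attributes as their clocks ring. This works on average for any probability distribution on the possible histories of the path. A fixed point argument then gives rates that work for all histories at once.

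## 2 Basic definitions and properties

We use the notation of [9]. All attributes are binary. A *decision tree* is $0$, $1$, or $p(T,U)$ for an attribute $p$ and decision trees $T,U$. The tree $p(T,U)$ evaluates as $T$ if $p=1$ and as $U$ if $p=0$. By a *node* we always mean an internal node, and the size $\#T$ is the number of nodes. Two trees are *equivalent* if they compute the same function.

A *decision table* compatible with a total order $<$ is a decision tree whose labels increase along every path from the root. Its paths from the root to a leaf are called *columns*. Their number is one more than the size. For a tree or Boolean function $T$, let $N(T,<)$ be the smallest table compatible with $<$ that computes it.

A *forest* is a sequence $F=(T_1,\dots,T_k)$ of decision trees, which may share attributes. Its size is the sum of their sizes. For $g:\{0,1\}^k\to\{0,1\}$, let $g(F)$ be the function obtained by applying $g$ to the outcomes of the trees. We write $\mathrm{occ}(q)$ for the number of nodes of $F$ labelled $q$.

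**Definition 1** Put

$$\gamma_1=0,\qquad \gamma_2=\frac14,\qquad \gamma_3=\frac{25}{72},\qquad \gamma_{r+1}=\Bigl(\frac{1+\gamma_r}{2}\Bigr)^2\quad\text{for } r\ge3 .$$

The *weight* of a forest $F$ is $w(F)=\sum_q\gamma_{\mathrm{occ}(q)}$, summed over the attributes occurring in $F$.

**Lemma 2** *The sequence $\gamma_r$ is increasing, and $\gamma_r<1$ for all $r$. If $F$ has size $n$, and $n'$ of its nodes carry an attribute that does not occur exactly twice, then*

$$w(F)\le \frac n8-\frac{n'}{108}.$$

**Proof:** By induction $\gamma_r<1$. For $r\ge3$ we have $\gamma_{r+1}-\gamma_r=((1-\gamma_r)/2)^2$. This is positive, and is therefore at most $(47/144)^2<25/216$. As $\gamma_3=3\cdot 25/216$, we get $\gamma_r\le 25r/216=(1/8-1/108)r$ for all $r\ne2$. Finally $\gamma_2=2/8$. Summing over the attributes gives the bound. □

For the lower bound we use the example of [9]. Put $L_0=L'_0=0$ and

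$$L_i=p_i(q_i(1,0),L_{i-1}),\qquad L'_i=q_i(p_i(1,0),L'_{i-1}),\qquad V_m=z(L_m,L'_m).$$

**Theorem 3** (Zantema and Bodlaender [9, Theorem 6]) *The tree $V_m$ has size $4m+1$, and every decision table equivalent to it has size at least $2^{m/2}$.*

Besides Brouwer's fixed point theorem we need McDiarmid's inequality [5]. If $c$ is a function of independent random variables, and changing the $p$-th variable changes $c$ by at most $b_p$, then for $u>0$

$$\Pr[c\ge \mathbb E c+u]\le\exp\Bigl(-2u^2\Big/\sum_p b_p^2\Bigr).$$

## 3 Counting the columns of a table

In this section we bound the size of a table by the number of questions that it asks too early. Fix a forest $F=(T_1,\dots,T_k)$ of size $n\ge k\ge1$, write $n_i=\#T_i$, and fix an integer $K\ge1$.

We use the standard division of a tree by subtree size. A node is *big* if the subtree rooted at it has size greater than $K$, and *small* otherwise. A *fork* is a node with two big children. The big nodes without big children have disjoint subtrees, and there are at least as many of them as there are forks. Hence there are at most $n/K$ forks.

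Let $B$ be the set of attributes that label a fork or occur more than $K$ times. Then $|B|\le 2n/K$. Let $Q$ be the set of all other attributes of $F$.

The *anchor* of a small node is its lowest big ancestor. It exists unless the node lies in a tree of size at most $K$. A big node is the anchor of at most $2K$ small nodes. For $q\in Q$ define

$$H(q)=\{p\in Q\setminus\{q\} : p\text{ labels the anchor of a small node labelled }q\}.$$

Then $|H(q)|\le\mathrm{occ}(q)$, and $|H(q)|\le\mathrm{occ}(q)-1$ if $q$ labels a big node.

A *timing* is a map $\tau:Q\to[0,\infty)$. An injective timing defines an order $<_\tau$: first come the attributes of $B$ in some fixed order, and then those of $Q$ by increasing time. We divide time into the *slots*

$$I_j=[\,j/K,(j+1)/K\,)\quad\text{for }0\le j<K^2,\qquad I_{K^2}=[K,\infty).$$

**Definition 4** Choose in each tree a path of big nodes that is empty or starts at the root. The set of attributes of $Q$ occurring on these paths is called a *path set*. A *scenario* is a sequence $\sigma=(A_0,\dots,A_{K^2})$ of path sets with $A_0\supseteq\dots\supseteq A_{K^2}$. We put $A_{K^2+1}=\emptyset$.

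Let $\tau$ be a timing and let $\tau(q)\in I_j$. We say that $q$ is *charged* if $q\notin A_{j+1}$ and some $p\in H(q)\cap A_j$ has $\tau(p)>\tau(q)$. Let $c(\sigma,\tau)$ be the number of charged attributes, and let $C(\tau)=\max_\sigma c(\sigma,\tau)$.

There are at most $\prod_i(n_i+1)\le(n/k+1)^k$ path sets. So the set $\mathcal S$ of scenarios satisfies

$$|\mathcal S|\le (n/k+1)^{k(K^2+1)}. \tag{1}$$

**Definition 5** A *climb* is a sequence of nodes with labels in $Q$, in which each node after the first is a proper ancestor of the preceding one and has a label with a strictly later time. Let $D_i(\tau)$ be the greatest length of a climb in $T_i$, and let $D(\tau)=\sum_iD_i(\tau)$.

**Lemma 6** *For every injective timing $\tau$ and every $g$ we have $\#N(g(F),<_\tau)\le2^{\Phi(\tau)}$, where*

$$\Phi(\tau)=C(\tau)+\frac{4n}K+4K\,(k+D(\tau)).$$

**Proof:** Write $C$ and $D$ for $C(\tau)$ and $D(\tau)$. Given the answers to some questions, call a node *reachable* if the path to it from the root of its tree contradicts none of them.

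Consider the table that goes through the attributes in the order $<_\tau$, asks all attributes of $B$, and asks $q\in Q$ exactly when $q$ labels a reachable node. A node that is reachable at the end was reachable all along, so its attribute has been asked. Hence the answers determine the outcome of every tree, and the table can return $g(F)$. It suffices to bound its number of columns.

Fix a column. Once $B$ has been asked, all forks have been answered. From then on, the reachable big nodes in each tree of size greater than $K$ form a path from the root, which we call its *spine*. Further answers can only shorten a spine. We call such a shortening a *cut*.

If the answer to $q$ cuts a spine, its new last node is labelled $q$. The last nodes produced by successive cuts in $T_i$ therefore form a climb. So the column contains at most $D$ cuts in total.

We classify the questions $q\in Q$ of the column by the situation just before $q$ is asked.

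(a) *The attribute $q$ labels a node of a spine other than its last node.* Select one such node by a fixed rule. Call the answer that follows the spine at this node *expected*. The other answer causes a cut.

(b) *Case (a) does not apply, and $q$ labels the last node of a spine, a small node anchored at such a last node, or a node in a tree of size at most $K$.* Along the column, the spine of $T_i$ has at most $1+D_i(\tau)$ different last nodes. Hence there are at most $(2K+1)(k+D)$ questions of this type.

(c) *Neither (a) nor (b) applies.* Then $q$ is on no spine, and it labels a reachable small node whose anchor $x$ lies on a spine but is not its last node. Both children of $x$ are reachable, so the label $p$ of $x$ has not been asked. Since $x$ is reachable, $p$ would have been asked if its turn had come. Also $p\ne q$, as $q$ is on no spine. Thus $p\in H(q)$ and $\tau(p)>\tau(q)$.

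For $0\le j\le K^2$, let $A_j$ be the set of attributes of $Q$ on the spines after $B$ and all attributes with time less than $j/K$ have had their turn. This defines a scenario. During slot $I_j$, the set of attributes of $Q$ on the spines contains $A_{j+1}$ and is contained in $A_j$. So every question of type (c) is charged in this scenario, and there are at most $C$ of them.

Hence every column has at most

$$M=2n/K+(2K+1)(k+D)+C$$

questions that are not of type (a), including those in $B$.

Associate with a column the set $J$ of its questions of type (a) that receive the unexpected answer. Then $|J|\le D$. Two columns with the same set $J$ cannot first differ at a question of type (a). So at most $2^M$ columns have the same $J$. The number of possible sets $J$ is at most

$$\sum_{i\le D}\binom ni\le K^D\sum_i\binom niK^{-i}\le K^De^{n/K}\le2^{KD+2n/K}.$$

The lemma follows because $M+KD+2n/K\le\Phi(\tau)$. □

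## 4 A good order always exists

We keep the notation of Section 3 and choose the timing at random.

Let $\rho:[0,\infty)\to[0,1]$ be a step function that is eventually $1$. A *clock with rate $\rho$* is a random time $X$ with $\Pr[X>t]=\exp(-\int_0^t\rho)$. It can be realized as the time of the first point below the graph of $\rho$ in a Poisson process of intensity $1$ on $[0,\infty)\times[0,1]$. Using the same process for two rates $\rho,\rho'$ gives clocks that differ with probability at most $\int|\rho-\rho'|$.

The constants $\gamma_r$ come from the following lemma. In its application $X$ is the time of $q$, and the $Y_i$ are the times of the attributes in $H(q)$.

**Lemma 7** *Let $X,Y_1,\dots,Y_d$ be independent clocks whose rates $m,\mu_1,\dots,\mu_d$ are nonincreasing on $[0,K)$. Put*

$$Z=\min\Bigl(1-m(X),\sum_{i:\,Y_i>X}\mu_i(X)\Bigr)\quad\text{if }X<K,$$

*and $Z=0$ otherwise. Then $\mathbb E Z\le\gamma_{d+1}$.*

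**Proof:** For $I\subseteq\{1,\dots,d\}$ and $t<K$, let $v_I(t)$ be the expectation of $Z$ when only $X$ and the clocks $Y_i$ with $i\in I$ take part, and they are started at time $t$. Put $s=\sum_{i\in I}\mu_i$ and $R=m+s$. Conditioning on the first clock to ring gives

$$v_I(t)=\int_t^K G(u)\exp\Bigl(-\int_t^uR\Bigr)\,du,\qquad G=m\min(1-m,s)+\sum_{i\in I}\mu_i\,v_{I\setminus\{i\}}.$$

The same integral with $R(u)$ in place of $G(u)$ is at most $1$. Hence $v_I(t)\le b$ whenever $b\ge0$ and $G\le bR$ on $[t,K)$.

Where $R=0$ we have $G=0$. Elsewhere put $x=m/R$. Then

$$m\min(1-m,s)\le R\,x(1-x)\min(1,R). \tag{2}$$

For $R\le1$ this follows from $ms=R^2x(1-x)$. For $R\ge1$ it follows from $m=Rx$ and $1-m\le1-x$.

We prove $v_I\le\gamma_{|I|+1}$ by induction on $|I|$. For $I=\emptyset$ we have $v_I=0$.

Let $I=\{i\}$. By (2) we have $G/R\le\min(1,R)/4$. Since $R$ is nonincreasing on $[0,K)$,

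$$v_{\{i\}}(t)\le\tfrac14\min\bigl(1,\,m(t)+\mu_i(t)\bigr)\le\gamma_2. \tag{3}$$

Let $|I|=2$, say $I=\{1,2\}$. By (3) the sum in $G$ is at most $s/4$. It is also at most

$$\frac{\mu_1(m+\mu_2)+\mu_2(m+\mu_1)}4\le\frac{ms+s^2/2}4=\frac{R^2-m^2}8.$$

We distinguish three cases, using that $y-9y^2/8\le2/9$ for all real $y$.

- If $R\le1$, then by (2)
$$G/R\le R\Bigl(x(1-x)+\frac{1-x^2}8\Bigr)\le\frac29+\frac18=\frac{25}{72}.$$
- If $1\le R\le16/9$, then $(R-1)(9R-16)\le0$, and so
$$G\le m(1-m)+\frac{R^2-m^2}8\le\frac29+\frac{R^2}8\le\frac{25}{72}R.$$
- If $R\ge16/9$, then $7R/72\ge14/81>9/64$, and so
$$G\le m(1-m)+\frac{R-m}4\le\frac9{64}+\frac R4\le\frac{25}{72}R.$$

Hence $v_I\le\gamma_3$.

Finally let $|I|=r\ge3$. By (2) and the induction hypothesis,

$$G/R\le x(1-x)+(1-x)\gamma_r=(1-x)(x+\gamma_r)\le\Bigl(\frac{1+\gamma_r}2\Bigr)^2=\gamma_{r+1}.$$

Taking $I=\{1,\dots,d\}$ and $t=0$ proves the lemma. □

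Let $\lambda$ be a probability distribution on $\mathcal S$. For $q\in Q$ define

$$m_q^\lambda(t)=\Pr_{\sigma\sim\lambda}[\,q\in A_j\,]\quad\text{for }t\in I_j,\ j<K^2,\qquad m^\lambda_q(t)=1\quad\text{for }t\ge K.$$

These rates are nonincreasing on $[0,K)$. A *$\lambda$-timing* consists of independent clocks $\tau(q)$ with rates $m_q^\lambda$. It is injective with probability $1$. For a fixed scenario $\sigma$, let $e_\sigma(\lambda)$ be the expectation of $c(\sigma,\tau)$ for a $\lambda$-timing $\tau$.

We first show that a $\lambda$-timing is good on average over $\lambda$ itself.

**Lemma 8** *For every $\lambda$ we have $\sum_\sigma\lambda_\sigma e_\sigma(\lambda)\le w(F)+2n/K$.*

**Proof:** Draw $\sigma$ from $\lambda$ and, independently, a $\lambda$-timing $\tau$. Fix $q\in Q$, and let $I_j$ be the slot containing $\tau(q)$. If $q$ is charged, one of the following events occurs.

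1. We have $j<K^2$ and $q\notin A_j$, and some $p\in H(q)\cap A_j$ has $\tau(p)>\tau(q)$.
2. We have $j<K^2$ and $q\in A_j\setminus A_{j+1}$.
3. Some $p\in H(q)\cap A_{K^2}$ has $\tau(p)>K$.

Given $\tau$, the probability of the first event is at most the quantity $Z$ of Lemma 7, formed from the clock of $q$ and the clocks of $H(q)$. If $q$ labels a big node, then $\mathbb EZ\le\gamma_{|H(q)|+1}\le\gamma_{\mathrm{occ}(q)}$. If not, then $q$ is in no path set, its rate is zero on $[0,K)$, and $\mathbb EZ=0$.

Each bounded slot contains $\tau(q)$ with probability at most $1/K$. Given $\sigma$, at most one index $j$ satisfies $q\in A_j\setminus A_{j+1}$. So the second event has probability at most $1/K$.

For the third event fix $p\in H(q)$ and put $\mu=\Pr[p\in A_{K^2}]$. The rate of $p$ is at least $\mu$ throughout $[0,K)$. So $p$ contributes probability at most $\mu e^{-K\mu}\le1/K$.

Thus $q$ is charged with probability at most $\gamma_{\mathrm{occ}(q)}+(1+|H(q)|)/K$. Now sum over $q$ and use $\sum_q(1+|H(q)|)\le2n$. □

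Next we pass from the average scenario to every scenario. We use the map from Nash's proof of the existence of equilibria [6], followed by the sampling argument of Althöfer [1] and of Lipton and Young [4].

**Lemma 9** *There is a list of $K^4$ scenarios, with repetitions allowed, such that the uniform distribution $\lambda$ on this list satisfies $e_\sigma(\lambda)\le w(F)+3n/K$ for all $\sigma\in\mathcal S$.*

**Proof:** Changing $\tau(p)$ can affect whether $q$ is charged only if $q=p$ or $p\in H(q)$. So it changes $c(\sigma,\tau)$ by at most $b_p=1+|\{q:p\in H(q)\}|$. An attribute of $Q$ labels at most $K$ nodes, each of which is the anchor of at most $2K$ nodes. Therefore

$$b_p\le3K^2,\qquad\sum_pb_p\le2n. \tag{4}$$

Coupling clocks as at the start of this section gives, for all $\sigma,\lambda,\lambda'$,

$$|e_\sigma(\lambda)-e_\sigma(\lambda')|\le\sum_pb_p\int_0^K|m_p^\lambda-m_p^{\lambda'}|. \tag{5}$$

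In particular each $e_\sigma$ is continuous.

Put $\bar e(\lambda)=\sum_\sigma\lambda_\sigma e_\sigma(\lambda)$, $\delta_\sigma(\lambda)=\max(0,e_\sigma(\lambda)-\bar e(\lambda))$ and $\delta=\sum_\sigma\delta_\sigma$. The map

$$\lambda\mapsto\Bigl(\frac{\lambda_\sigma+\delta_\sigma(\lambda)}{1+\delta(\lambda)}\Bigr)_{\sigma\in\mathcal S}$$

is a continuous map from the simplex of distributions to itself. By Brouwer's theorem it has a fixed point $\lambda^*$, which satisfies $\lambda^*_\sigma\,\delta(\lambda^*)=\delta_\sigma(\lambda^*)$ for all $\sigma$.

Some $\sigma$ with $\lambda^*_\sigma>0$ has $e_\sigma(\lambda^*)\le\bar e(\lambda^*)$. For this $\sigma$ the right side is zero, so $\delta(\lambda^*)=0$. By Lemma 8 we conclude that

$$e_\sigma(\lambda^*)\le\bar e(\lambda^*)\le w(F)+2n/K\qquad\text{for all }\sigma\in\mathcal S.$$

Now draw $K^4$ scenarios independently from $\lambda^*$, and let $\lambda$ be uniform on this list. For $t<K$, the number $m_p^\lambda(t)$ is an average of $K^4$ independent indicators with mean $m_p^{\lambda^*}(t)$. Its expected distance from that mean is at most $1/(2K^2)$. So for $\lambda'=\lambda^*$ the right side of (5) has expectation at most $2n\cdot K/(2K^2)=n/K$. It does not depend on $\sigma$, and some list makes it at most $n/K$. □

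It remains to control the deviations from the expectation and the lengths of the climbs. For the latter we adapt the usual first moment bound on increasing subsequences of a random permutation [2].

**Lemma 10** *Let $\lambda$ be as in Lemma 9. With probability at least $1/2$, a $\lambda$-timing satisfies*

$$\Phi(\tau)\le w(F)+\frac{7n}K+O\Bigl(K^2\sqrt{nk\ln(n/k+1)}\Bigr),$$

*where the implied constant is absolute.*

**Proof:** By (4) we have $\sum_pb_p^2\le6K^2n$. Put $u=K\sqrt{3n\ln(4|\mathcal S|)}$. By McDiarmid's inequality, each $c(\sigma,\tau)$ exceeds $e_\sigma(\lambda)+u$ with probability at most $1/(4|\mathcal S|)$. So with probability at least $3/4$,

$$C(\tau)\le w(F)+3n/K+u.$$

By (1), $u=O\bigl(K^2\sqrt{nk\ln(n/k+1)}\bigr)$.

Each clock has density at most $h(t)=\min(1,e^{K-t})$, and $\int_0^\infty h=K+1$. So the times of $\ell$ distinct attributes appear in a prescribed order with probability at most $(K+1)^\ell/\ell!$. A climb has distinct labels and is determined by its set of nodes. Hence

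$$\Pr[D_i(\tau)\ge\ell]\le\binom{n_i}{\ell}\frac{(K+1)^\ell}{\ell!}\le\Bigl(\frac{e^2n_i(K+1)}{\ell^2}\Bigr)^\ell.$$

This is at most $4^{-\ell}$ for $\ell\ge2e\sqrt{n_i(K+1)}$. Therefore $\mathbb ED_i(\tau)\le2e\sqrt{n_i(K+1)}+1$, and the Cauchy–Schwarz inequality gives

$$\mathbb ED(\tau)\le2e\sqrt{(K+1)nk}+k.$$

By Markov's inequality, $D(\tau)$ is at most four times this bound with probability at least $3/4$. In that case $4K(k+D(\tau))=O(K^{3/2}\sqrt{nk})$, since $k\le n$.

With probability at least $1/2$ both estimates hold. Substituting them in the definition of $\Phi$ proves the lemma. □

**Theorem 11** *For every forest $F$ of $k$ trees and size $n\ge k$ there is a total order $<$ on its attributes such that, for every $g:\{0,1\}^k\to\{0,1\}$,*

$$\#N(g(F),<)\le2^{\,w(F)+O(k^{1/7}n^{6/7})}\le2^{\,n/8+O(k^{1/7}n^{6/7})}.$$

*The implied constant is absolute.*

**Proof:** Put $a=n/k\ge1$ and $K=\lceil a^{1/7}\rceil$. The two error terms of Lemma 10 are $O(na^{-1/7})$ and $O\bigl(na^{-3/14}\sqrt{\ln(a+1)}\bigr)$. Both are $O(na^{-1/7})=O(k^{1/7}n^{6/7})$. Choose an injective timing satisfying the bound of Lemma 10, and apply Lemma 6. The second inequality follows from Lemma 2. □

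For $k=o(n)$ the bound is $2^{n/8+o(n)}$, and this restriction on $k$ is necessary. Take the parity of $V_m$ and $k-1$ one-node trees on new attributes, so that $n=4m+k$. Every column of a table for this function asks all the new attributes. For each assignment to them, what remains is a table for $V_m$ or its negation. By Theorem 3 there are at least $2^{k-1+m/2}=2^{n/8+7k/8-1}$ columns.

Our main result is the case of a single tree.

**Theorem 12** *For all $n\ge1$,*

$$2^{(n-4)/8}\le f(n)\le2^{\,n/8+O(n^{6/7})}.$$

*Moreover, let $T$ be a decision tree of size $n$ in which $n'$ nodes carry an attribute that does not occur exactly twice. Then $T$ has an equivalent table of size at most $2^{\,n/8-n'/108+O(n^{6/7})}$.*

**Proof:** The lower bound is Theorem 3 with $m=\lfloor(n-1)/4\rfloor$. The upper bounds follow from Theorem 11 with $k=1$, together with Lemma 2. □

So trees of size $n$ that need tables of size $2^{n/8-o(n)}$ must have $n'=o(n)$, as the trees $V_m$ do. The weight also gives a bound in terms of the number of attributes.

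**Corollary 13** *Fix $r$. A decision tree with $v$ attributes, each occurring at most $r$ times, has an equivalent table of size at most $2^{\gamma_rv+o(v)}$, where $\gamma_r<1$. For $r=2$ the constant $\gamma_2=1/4$ is optimal.*

**Proof:** Such a tree has size at most $rv$ and weight at most $\gamma_rv$, so Theorem 11 applies. The tree $V_m$ has $v=2m+1$ attributes, each occurring at most twice, and needs tables of size at least $2^{(v-1)/4}$. □

Finally we show that an order almost meeting the worst-case bound can be found without computing a fixed point.

**Theorem 14** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, given a decision tree $T$ of size $n$, returns with probability at least $1/2$ an order $<$ with $\#N(T,<)=O(2^{(1/8+\varepsilon)n})$. The implied constant and the degree of the polynomial depend on $\varepsilon$.*

**Proof:** Take $k=1$ and $K=\lceil14/\varepsilon\rceil$. By (1) there are polynomially many scenarios, and polynomially many lists of $K^4$ scenarios. For each list, draw two independent $\lambda$-timings, where $\lambda$ is uniform on the list. Compute $\Phi$ for all these timings, and return the order belonging to the smallest value.

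The value $\Phi(\tau)$ depends only on the order of the times and on their slots. Since the densities are at most $1$, sampling the times to $O(\log n)$ bits determines both with probability at least $0.99$. We discard a sample for which it does not. Then $C(\tau)$ is computed by trying all scenarios, and $D(\tau)$ by finding a longest path in an acyclic graph. All this takes polynomial time.

For the list of Lemma 9, each of the two samples is kept and satisfies the bound of Lemma 10 with probability at least $0.49$. So with probability at least $1/2$, the smallest value of $\Phi$ is at most

$$\frac n8+\frac{\varepsilon n}2+O\Bigl(K^2\sqrt{n\ln(n+1)}\Bigr)\le\Bigl(\frac18+\varepsilon\Bigr)n+O_\varepsilon(1).$$

Lemma 6 completes the proof. □

## 5 Concluding remarks

We have shown that imposing one order on the binary questions of a decision tree of size $n$ leads to size $2^{n/8+o(n)}$ in the worst case. Neither more branches nor more occurrences of an attribute can raise the exponent above that of the two lists of Zantema and Bodlaender. Theorem 14 guarantees only the worst-case bound. It does not approximate the smallest table for a particular tree.

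We have not determined the lower order term. In particular, we do not know whether $f(n)$ is at most $2^{n/8}$ times a polynomial. The optimal constants in Corollary 13 for $r\ge3$ also remain open.

A decision table becomes an ordered binary decision diagram when equal subtables are shared. So every decision tree of size $n$, and every function of $o(n)$ trees of total size $n$, has such a diagram of size at most $2^{n/8+o(n)}$. The trees $V_m$ have diagrams of linear size, so they give no matching lower bound, and we leave the exponent for diagrams open.
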